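# The Value of Transient Line Ratings: A Cubic Flux Law, Forecast-Free Dispatch, and a Transition at the Kolmogorov Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conductor takes minutes to heat, so a dispatch that limits temperature can briefly exceed the steady-state Dynamic Line Rating (DLR). Simulations show sizable local overloads but almost no cost saving. We determine this saving, up to constant factors, for the nonlinear heat equation on any network whose single-period optimal power flow is regular and has no duality gap. If ratings and loads move by $\sigma(\ell)$ over a lag $\ell$, the long-run saving has order $\tau\int\sigma(\ell)^3\ell^{-2}\,d\ell$, where the integral runs from an explicit cutoff to twice the thermal time constant $\tau$. The upper bound allows perfect foresight. The lower bound is attained by rules that use neither forecasts nor temperature measurements. For weather with roughness exponent $H$, the law changes form at $H=1/3$, the exponent of atmospheric turbulence. Above $1/3$, spending headroom at the onset of congestion earns a constant share of the saving. At or below $1/3$, that share vanishes in the limit of fast dispatch and small fluctuations, and the rest comes from deliberately cooling congested lines. We also prove a square law for convex markets whose prices jump.

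## I. Introduction

Dynamic Line Ratings replace worst-case transmission limits with limits computed from the present weather. The usual rating is a steady-state one: it is the current that would hold the conductor at its maximum temperature indefinitely [1]. A transient rating constrains the temperature itself. This enlarges the feasible set, but it couples the dispatch periods through a nonlinear differential equation. An operator needs to know what this complexity buys.

Transient ratings go back at least to electrothermal coordination [2]. Rabecq, Lee and Sun [3] embedded them in AC optimal power flow (ACOPF) and simulated a 2000-bus Texas system. Some lines carried up to 15% more current. Yet the summer saving over static ratings moved only from 2.11% to 2.12%, and the winter saving did not move. A simulation cannot tell whether this reflects the network, the 15-minute weather data, the screening of candidate lines, or a general law.

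Earlier analytical work addresses other questions (Table I). Zhou, Graf and Dvorkin [4] treat line capacity as a stock and derive equilibrium prices from an approximate thermal model. Nesti, Nair and Zwart [5] use large deviations to show that temperature constraints enlarge the set of safe injections under diffusion noise. Stochastic control of line temperature is studied in [6]. To our knowledge, no earlier work gives matching bounds on the saving under optimal dispatch.

**Table I. Studies of the benefit of transient ratings**

| Reference | Network | Weather | Benefit obtained by |
|---|---|---|---|
| [3] | AC | 15-minute data | Simulation |
| [4] | DC | Gaussian forecast errors | Simulation |
| [5] | DC | Small-noise diffusion | Overload probabilities |
| This work | AC or DC | Stationary, any modulus | Matching bounds on cost |

This work proves that each octave of time scales $\ell$, from a cutoff up to $\tau$, contributes a saving of order $\tau\sigma(\ell)^3/\ell$. In Kolmogorov's theory of turbulence, $\sigma(\ell)^3/\ell$ corresponds to the energy flux through scale $\ell$, and it is the same at every scale [7]. Wind-farm output shows this scaling over the range relevant to dispatch [8]. Turbulent weather is therefore the critical case, in which every octave contributes equally.

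The proof draws on several known ideas. Pricing a stock with a slowly varying multiplier is standard for energy storage [9]. Contrarian trading of rough Gaussian prices is studied in [10], and tracking of such paths with and without foresight in [11]. We also use the variance-ratio identity [12]. The new step is to pair each time scale with a level of the congestion price and to show that the gains from different pairs add. This produces the cube and the threshold $1/3$, and it does not require Gaussian weather.

Section II reduces the heat equation to linear inequalities. Section III states the model and the main theorem. Section IV proves the upper bound and presents the dispatch rules, which Section V analyzes. Section VI gives consequences and examines the hypotheses. Table II lists the notation.

**Table II. Notation**

| Symbol | Description |
|---|---|
| $\Delta$, $\tau$, $a$ | Dispatch interval, thermal time constant, $e^{-\Delta/\tau}$ |
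| $\iota$, $\iota^{\max}$, $y$ | Squared current, its steady-state limit, excess $\iota-\iota^{\max}$ |
| $\xi_t$, $f(\xi_t)$ | Data and steady-state cost in period $t$ |
| $\lambda$, $s$, $u$ | Congestion price, slack, signed congestion $\lambda-s$ |
| $\sigma(\ell)$ | Size of data fluctuations over a lag $\ell$ |
| $\mathbf 1_e$ | Unit vector in the rating coordinate of line $e$ |
| $\mathbf E[X;F]$ | Expectation of $X$ on the event $F$ |

## II. Study of the Thermal Headroom

### A. Single-line dynamics

Fix a line. As in [3], the squared current $\iota_t$ and the weather $W_t$ are constant during period $t$. The temperature obeys

$$mc_p\dot T=R(T)\iota_t-q(T,W_t),$$

where $q$ is convective plus radiative cooling minus solar gain. The steady-state limit is $\iota^{\max}_t=q(T^{\max},W_t)/R(T^{\max})$. Define the *headroom*

$$h=\int_T^{T^{\max}}\frac{mc_p}{R(T')}\,dT'.$$

With $y_t=\iota_t-\iota_t^{\max}$, the heat equation becomes, without approximation,

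$$\dot h=-y_t-\kappa h,\qquad \kappa=\frac{\iota^{\max}_t-q(T,W_t)/R(T)}{h}.\tag{1}$$

At $h=0$, $\kappa$ is defined by continuity. The line is *safe* if $h\ge0$ at all times.

**Assumption 1.** Every line starts with headroom $h_0\ge0$. There are $\tau\ge\Delta$ and $K\ge1$ such that $1/\tau\le\kappa\le K/\tau$ for all lines, all weather, and all attainable temperatures up to $T^{\max}+1$.

**Remark 2.** In the quartic model of [3], $\kappa=K_1+K_4(T^{\max}+T)\big((T^{\max})^2+T^2\big)$. This is bounded above and away from zero whenever the convection coefficient $K_1$ is. Assumption 1 also allows temperature-dependent resistance and nonlinear convection.

### B. Multi-period inequalities

**Lemma 3.** *Let $a=e^{-\Delta/\tau}$.*

*(i) If the line is safe and $\nu_t\ge a\nu_{t+1}\ge0$ for all $t$, then $\sum_{t=1}^M\nu_ty_t\le\nu_1h_0/\Delta$.*

*(ii) Take finitely many integers $n_i\ge1$ and sequences $b^i_t\ge0$ that vanish for $t\le0$. The line is safe if, for all $t\ge1$,*

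$$y_t\le\sum_i\big(a^{Kn_i}b^i_{t-n_i}-b^i_t\big).\tag{2}$$

*Proof.* (i) Since $h\ge0$, we have $\dot h\le-y_t-h/\tau$. Integrating over one period gives $\tau(1-a)y_t\le ah_{t-1}-h_t$. Multiply by $\nu_t$ and sum. The coefficient of each $h_t$ with $t\ge1$ is nonpositive, so the right side sums to at most $a\nu_1h_0$. Finally, $\tau(1-a)/a\ge\Delta$.

(ii) Let $g$ solve $\dot g=-y_t-Kg/\tau$ with $g(0)=0$. At the end of period $t$, $g$ is a positive multiple of

$$-\sum_{j=1}^ta^{K(t-j)}y_j\ \ge\ \sum_i\sum_{t-n_i<j\le t}a^{K(t-j)}b^i_j\ \ge\ 0.$$

Since $g$ is monotone within each period, $g\ge0$ throughout. By (1),

$$\dot h-\dot g=-\kappa(h-g)+(K/\tau-\kappa)g.$$

Hence $h\ge g\ge0$ for as long as $T\le T^{\max}+1$, and therefore for all time. ∎

Condition (2) describes round trips. Unloading a line by $b$ permits an overload of $a^{Kn}b$ after $n$ periods.

## III. Multi-period ACOPF with Fluctuating Weather

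### A. Model

The data $\xi_t$ of period $t$ consist of the limits $\iota^{\max}_{e,t}$ of the lines $e\in\mathcal E$, together with any varying loads and renewable capacities. They lie in a compact box $\Xi\subset\mathbb R^d$. Let $\mathrm{AC}(\xi)$ be the compact set of operating points that satisfy every constraint except these thermal limits. This set may be nonconvex, and it does not depend on the rating coordinates of $\xi$. Steady-state DLR pays

$$f(\xi)=\min\{C(x):x\in\mathrm{AC}(\xi),\ \iota(x)\le\iota^{\max}\}.\tag{3}$$

Ramp limits are discussed in Remark 15.

**Definition 4 (Value).** A *schedule* is a random sequence $x_t\in\mathrm{AC}(\xi_t)$ that keeps every line safe. Its value is

$$\limsup_{M\to\infty}\frac1M\,\mathbf E\sum_{t=1}^M\big(f(\xi_t)-C(x_t)\big).$$

Let $V$ be the supremum over all schedules, including those that know the future. Let $V^{\rm c}\le V$ be the supremum over schedules in which $x_t$ depends only on $(\xi_j)_{j\le t}$.

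**Assumption 5 (Regular network).** For each $\xi\in\Xi$, problem (3) has a solution $x^*$, with slack $s=\iota^{\max}-\iota(x^*)$, and prices $\lambda\ge0$ with $\lambda^\top s=0$. For some $\mu,\Lambda,\delta>0$, the following hold.

(a) Every $x\in\mathrm{AC}(\xi)$ satisfies

$$C(x)+\lambda^\top(\iota(x)-\iota^{\max})\ge f(\xi)+\mu\|\iota(x)-\iota(x^*)\|^2.$$

(b) If the limit of one line $e$ is moved by $v\in[-\delta,\delta]$, the optimal cost is at most $f(\xi)-\lambda_ev+\Lambda v^2$.

(c) The vectors $\lambda$ and $s$ are Lipschitz functions of $\xi$.

Part (a) says that the line limits have no duality gap. Parts (b) and (c) are standard sensitivity properties.

For the weather, let $\sigma$ be a positive nondecreasing function such that $\sigma(\ell)/\ell$ is nonincreasing. Put $\Omega(\ell)=\max_{|j|\Delta\le\ell}\|\xi_j-\xi_0\|$, and write $|S|$ for the volume of a Borel set $S$.

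**Assumption 6 (Weather with modulus $\sigma$).** The process $(\xi_t)_{t\in\mathbb Z}$ is strictly stationary. For some $c_1$ and some open ball $B\subset\Xi$, the following hold.

(a) For all $\ell\ge\Delta$ and $S\subset\Xi$,

$$\mathbf E\big[1+\Omega(\ell)^4/\sigma(\ell)^4;\ \xi_0\in S\big]\le c_1|S|.$$

(b) For all $\ell=n\Delta\le\tau$ with $n\ge1$, all $S\subset B$, and all subsets $S'$ of the unit ball,

$$\mathbf P\big(\xi_0\in S,\ \xi_n-\xi_0\in\sigma(\ell)S'\big)\ge|S||S'|/c_1.$$

Thus fluctuations are at most of order $\sigma$ everywhere, and at least of that order in $B$. Both assumptions hold in standard models.

**Proposition 7.** *(i) Let (3) be a nonlinear program with $C^2$ functions and uniformly bounded sets $\mathrm{AC}(\xi)$. Suppose that for each $\xi\in\Xi$ it has a unique minimizer, at which the active constraint gradients are independent and the strong second-order sufficient condition holds. Then Assumption 5(b) and (c) hold. Assumption 5(a) also holds in either of these cases:*

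- *the model is DC with strongly convex costs;*
- *the model is AC with convex costs, some bus without generation always has nonzero demand, and the voltage matrix of the Lagrangian is positive semidefinite with a kernel of complex dimension one (the certificate of [13]).*

*(ii) Let $X$ be a centered stationary Gaussian process in $\mathbb R^d$ with covariance $e^{-(\ell/L)^{2H}}\Sigma$ at lag $\ell$, where $\Sigma\succ0$ and $0<H\le1$. Let $\xi_t$ be the coordinatewise $\tanh$ of $X(t\Delta)$, rescaled to $\Xi$. Let $B$ be any ball whose closure is interior to $\Xi$. For small $\tau/L$, Assumption 6 holds with $\sigma(\ell)=(\ell/L)^H$, and $c_1$ is independent of $L,\tau,\Delta$.*

*Proof.* See Appendix A. ∎

### B. The flux law

Define

$$r(\ell)=\frac{\tau\sigma(\ell)}{\ell},\qquad \phi(\ell)=r(\ell)\sigma(\ell)^2,\qquad \ell_*=\min\{\ell\ge\Delta:r(\ell)\le1\}.$$

The function $r$ is continuous and nonincreasing, and $\ell_*\le\tau$ when $\sigma(\tau)\le1$.

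We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to constants. These may depend on the network, $\Xi$, $B$, $K$ and $c_1$. They never depend on $\sigma$, $\tau$ or $\Delta$.

**Theorem 8 (Flux law).** *Let Assumptions 1, 5 and 6 hold. Suppose that some line $e^\circ$ has a positive price at one point of $B$ and positive slack at another. There is a constant $\sigma_0>0$ such that, whenever $\sigma(\tau)\le\sigma_0$,*

$$V^{\rm c}\ \asymp\ V\ \asymp\ \Pi:=\tau\int_{\ell_*}^{2\tau}\frac{\sigma(\ell)^3}{\ell^2}\,d\ell.$$

The formula can be read as follows. Headroom held for a time $\ell$ loses a fraction of about $\ell/\tau$. At price $p$ this costs $p\ell/\tau$, while the price moves by $\sigma(\ell)$. A round trip therefore pays only when $p\lesssim r(\ell)$. This happens a fraction $r(\ell)$ of the time, and the gain is then of order $\sigma(\ell)^2$. The product is $\phi(\ell)$, and $\Pi=\int\phi(\ell)\,d\ell/\ell$.

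The monotonicity conditions on $\sigma$ give

$$\phi(\ell)/\beta\le\phi(\beta\ell)\le\beta^2\phi(\ell)\qquad(\beta\ge1).\tag{4}$$

So $\Pi$ is comparable to the sum of $\phi$ over a geometric grid in $[\ell_*,2\tau]$. In particular, $\Pi\gtrsim\phi(\tau)=\sigma(\tau)^3$.

The weather enters the proof only through the next lemma. For a fixed line, let $u_t=\lambda_t-s_t$, so that $\lambda_t=(u_t)_+$ and $s_t=(-u_t)_+$. Let $\omega(\ell)=\max_{|j|\Delta\le\ell}|u_j-u_0|$.

**Lemma 9.** *Under the hypotheses of Theorem 8, every line satisfies, for $\ell\ge\Delta$, $p,\beta>0$ and $0\le k\le4$,*

$$\mathbf E[\omega(\ell)^k;\ |u_0|\le p]\lesssim p\,\sigma(\ell)^k,\tag{5}$$

$$\mathbf E[\omega(\ell)^2;\ |u_0|\le\beta\omega(\ell)]\lesssim\beta\,\sigma(\ell)^3.\tag{6}$$

*For the line $e^\circ$ there is $c_2\in(0,1]$ such that, for all intervals $J\subset[-c_2,c_2]$ and all $\ell=n\Delta\le\tau$,*

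$$\mathbf P\big(u_0\in J,\ u_n-u_0\ge c_2\sigma(\ell)\big)\ge c_2|J|.\tag{7}$$

*Proof.* See Appendix B. ∎

## IV. Price Decomposition and Dispatch Rules

### A. Decomposition strategy

We first bound the saving by a sum of single-line terms. The bound holds on every weather path, and evaluating it requires no transient optimization.

**Proposition 10.** *For each line, put $\nu_t=\sup_{j\ge0}a^j\lambda_{t+j}$. Under Assumptions 1 and 5, every schedule satisfies*

$$\sum_{t=1}^M\big(f(\xi_t)-C(x_t)\big)\le\sum_{e\in\mathcal E}\left[\frac{\nu_{e,1}h_{e,0}}{\Delta}+\sum_{t=1}^M\left(\frac{(\nu_{e,t}-\lambda_{e,t})^2}{4\mu}+\nu_{e,t}s_{e,t}\right)\right].$$

*Proof.* In each period, $\iota(x)-\iota(x^*)=y+s$. Assumption 5(a) and $\lambda^\top s=0$ give

$$f-C(x)\le\lambda^\top(y+s)-\mu\|y+s\|^2\le\nu^\top y+\nu^\top s+\frac{\|\lambda-\nu\|^2}{4\mu}.$$

Since $\nu_t\ge a\nu_{t+1}$, Lemma 3(i) bounds the sum of the terms $\nu^\top y$. ∎

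If no price ever grows by more than a factor $e^{\Delta/\tau}$ in one period, then $\nu=\lambda$. In that case only the initial headroom has value, however severe the congestion.

### B. Upper bound

**Proposition 11.** *Under the hypotheses of Theorem 8, $V\lesssim\Pi$.*

*Proof.* Fix a line and put $G=\nu_0-\lambda_0$. Prices are bounded and $\nu_0s_0=Gs_0$. By Proposition 10 and stationarity, it suffices to prove $\mathbf E[G^2+Gs_0]\lesssim\Pi$.

Let $\ell_k=2^k\ell_*$. Split the lags $j\Delta>0$ into block $0$, equal to $(0,\ell_0]$, and blocks $(\ell_k/2,\ell_k]$ for $k\ge1$. Let $G_k$ be the largest value of $(a^j\lambda_j-\lambda_0)_+$ in block $k$. Then $G=\sup_kG_k$, so

$$G^2+Gs_0\le\sum_{k\ge0}(G_k^2+G_ks_0).$$

For $k\ge1$, write $\omega=\omega(\ell_k)$ and $\rho_k=e^{-\ell_k/(2\tau)}$. In block $k$,

$$a^j\lambda_j-\lambda_0\le\rho_k(u_0+\omega)_+-(u_0)_+\le\rho_k\omega.$$

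The middle expression is positive only if

$$-\omega<u_0<\frac{\rho_k}{1-\rho_k}\,\omega\le\frac{2\tau}{\ell_k}\,\omega.$$

In that case $s_0\le\omega$. By (6),

$$\mathbf E[G_k^2+G_ks_0]\lesssim\rho_k\max(1,2\tau/\ell_k)\,\sigma(\ell_k)^3.\tag{8}$$

For $\ell_k\le2\tau$, the right side is at most $2\phi(\ell_k)$. For $\ell_k>2\tau$, it is at most $\rho_k(\ell_k/\tau)^3\sigma(\tau)^3$, and these terms sum to $O(\sigma(\tau)^3)$.

It remains to treat block $0$. If $\ell_*=\Delta$, its only lag lies in $(\ell_0/2,\ell_0]$, so (8) applies. Otherwise $r(\ell_*)=1$. Then $G_0\le(\omega(\ell_*)-s_0)_+$ gives

$$\mathbf E[G_0^2+G_0s_0]\le\mathbf E\,\omega(\ell_*)^2\lesssim\sigma(\ell_*)^2=\phi(\ell_*).$$

Summing over the blocks and using (4) completes the proof. ∎

### C. Two forecast-free rules

Both rules act only on the line $e^\circ$, whose index we drop. In period $t$ they move its limit by a command $v_t$ and solve (3) again. If $v_t=0$, they dispatch $x^*(\xi_t)$. All other lines keep their steady-state limits and are therefore safe. When $|v_t|\le\delta$, Assumption 5(b) gives

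$$f(\xi_t)-C(x_t)\ge\lambda_tv_t-\Lambda v_t^2.\tag{9}$$

The *onset rule* spends headroom left over from an uncongested period. Put

$$n=\lfloor\tau/\Delta\rfloor,\qquad \alpha=c_2\sigma(n\Delta)/3,\qquad \eta_0=\min\{e^{-K},1/(2\Lambda)\}.$$

Set $v_t=\eta_0\alpha$ if $t>n$, $u_{t-n}\le-\alpha$ and $u_t\ge\alpha$. Set $v_t=0$ otherwise.

The *multiscale rule* creates headroom. It unloads a congested line, and unloads it more when the price is below its recent average. Let $\chi$ be the trapezoid that equals $1$ on $[2,3]$ and vanishes outside $(1,4)$. Let $[\cdot]_A$ denote clipping to $[-A,A]$. For a lag $\ell=n\Delta$ and a price level $p$, define

$$Q_t=\frac1N\sum_{j=0}^{N-1}u_{t-jn}-u_t,\qquad z_t(\ell,p)=\chi\Big(\frac{u_t}{p}\Big)\left(A+\Big[\frac{Q_t}{\sigma(\ell)}\Big]_A\right).$$

Thus $0\le z_t\le2A$, and $z_t=0$ unless $p<u_t<4p$.

> **Algorithm 1: Multiscale cooling**
>
> **Require:** constants $N,A,\eta$, lags $\ell_i=n_i\Delta$, and levels $p_i$. Set $b^i_t=0$ for $t\le0$.
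>
> **For** $t=1,2,\dots$:
>
> 1. Solve (3) and record $u_t$.
> 2. Set $b^i_t=\eta\,\sigma(\ell_i)\,z_t(\ell_i,p_i)$ for each $i$.
> 3. Set $v_t=\sum_i\big(a^{Kn_i}b^i_{t-n_i}-b^i_t\big)$.
> 4. Dispatch with the limit of $e^\circ$ moved by $v_t$.

Since $y_t\le v_t$, Lemma 3(ii) shows that Algorithm 1 is safe on every weather path.

## V. Performance of the Rules

The hypotheses of Theorem 8 hold throughout this section.

### A. Onset rule

**Proposition 12.** *The onset rule is safe and has value $\gtrsim\sigma(\tau)^3$.*

*Proof.* For $t\ge1$, let $b_t=\alpha$ if $u_t\le-\alpha$, and $b_t=0$ otherwise. When $b_t>0$, the rule dispatches $x^*$, so $y_t=-s_t\le-b_t$. When $b_t=0$, we have $y_t\le v_t\le a^{Kn}b_{t-n}$, because $a^{Kn}\ge e^{-K}$. So (2) holds.

For small $\sigma_0$, we have $v_t\le\delta$ and $[-2\alpha,-\alpha]\subset[-c_2,c_2]$. Applying (7) to this interval shows that $v_t>0$ with probability at least $c_2\alpha$. By (9), the saving is then at least $\eta_0\alpha^2/2$. Finally, $n\Delta\ge\tau/2$ gives $\alpha\ge c_2\sigma(\tau)/6$. ∎

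### B. A single scale

If the flux does not grow beyond a given scale, then prices at that scale revert to their recent average. We need this at each price level separately.

**Lemma 13 (Local mean reversion).** *There are constants $N\ge16$, $A>0$, $\Gamma\ge1$ and $c_3>0$ with the following property. If $\ell=n\Delta\le\tau$ satisfies*

$$\phi(N\ell)\le2\phi(\ell)\tag{10}$$

*and $\Gamma\sigma(\ell)\le p\le c_2/3$, then*

$$\mathbf E[z_0(\ell,p)(u_n-u_0)]\ge c_3\,p\,\sigma(\ell).$$

*Proof.* Write $\sigma=\sigma(\ell)$, $U_j=u_{jn}$, $D_j=U_{j+1}-U_j$ and $\chi_j=\chi(U_j/p)$. Constants in $O_N(\cdot)$ may depend on $N$. Those in $\lesssim$ do not.

*Step 1: the unclipped signal.* Expand

$$\mathbf E[\chi_0(U_N-U_0)^2]=\sum_{0\le i,j<N}\mathbf E[\chi_0D_iD_j].$$

For $i\le j$, we replace $\chi_0$ by $\chi_j$. The difference is at most $|U_j-U_0|/p$, and it vanishes unless $|U_0|\le4p$ or $|U_j|\le4p$. Apply (5) with $k=3$ and lag $N\ell$, centered at period $0$ or $jn$. The error is $O_N(\sigma^3)$.

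By stationarity, $\mathbf E[\chi_jD_iD_j]=\mathbf E[\chi_0D_{i-j}D_0]$. Also, $Q_0=-\sum_{k=1}^{N-1}(1-k/N)D_{-k}$. Together these give

$$\mathbf E[\chi_0Q_0D_0]=\frac12\mathbf E[\chi_0D_0^2]-\frac1{2N}\mathbf E[\chi_0(U_N-U_0)^2]+O_N(\sigma^3).$$

By (7) with $J=[2p,3p]$, the first term is at least $c_2^3p\sigma^2/2$. Condition (10) says that $\sigma(N\ell)\le(2N)^{1/3}\sigma$. By (5), the subtracted term is therefore $\lesssim N^{-1/3}p\sigma^2$. Fix an integer $N\ge16$ so large that it is at most $c_2^3p\sigma^2/4$. Then

$$\mathbf E[\chi_0Q_0D_0]/\sigma\ge c_2^3p\sigma/4-O_N(\sigma^2).$$

*Step 2: clipping.* Every real $w$ satisfies $|w-[w]_A|\le w^2/A$. By (5), clipping changes the last expectation by at most

$$\frac{\mathbf E[\chi_0Q_0^2|D_0|]}{A\sigma^2}=O_N(p\sigma/A).$$

Fix $A$ so that this is at most $c_2^3p\sigma/16$.

*Step 3: the offset.* The function $w\mapsto\chi(w/p)$ has a bounded primitive. By stationarity, its expected increment from $U_0$ to $U_1$ is zero. Hence

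$$\mathbf E[\chi_0D_0]=-\mathbf E\int_{U_0}^{U_1}\big(\chi(w/p)-\chi_0\big)\,dw.$$

The integral is at most $D_0^2/(2p)$ in absolute value. It vanishes unless $|U_0|\le4p+|D_0|$, which forces $|U_0|\le8p$ or $|U_0|\le2\omega(\ell)$. By (5), (6) and $p\ge\sigma$,

$$|\mathbf E[\chi_0D_0]|\lesssim\sigma^2+\sigma^3/p\lesssim\sigma^2.$$

The three steps give $\mathbf E[z_0D_0]\ge3c_2^3p\sigma/16-O_N((1+A)\sigma^2)$. For large $\Gamma$, the claim follows with $c_3=c_2^3/8$. ∎

### C. All scales

**Proposition 14.** *The parameters of Algorithm 1 can be chosen so that its value $V_1$ satisfies $\Pi\lesssim V_1+\sigma(\tau)^3$.*

*Proof.* Take $N,A,\Gamma$ from Lemma 13. We will fix a small constant $\theta\le c_2/3$, and then $\eta$.

*Choice of scales.* Consider the grid $\bar\ell_k=N^k\lceil\ell_*/\Delta\rceil\Delta$. Let $k^\circ$ be the first index with $\bar\ell_k>\theta\tau/\Gamma$. Then $\bar\ell_0\asymp\ell_*$ and $\bar\ell_{k^\circ}\asymp\tau$. By (4),

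$$\Pi\lesssim\Phi:=\sum_{k=0}^{k^\circ}\phi(\bar\ell_k).$$

Let $\ell_1<\ell_2<\cdots$ be the grid points with $k<k^\circ$ that satisfy (10). Every other index $k<k^\circ$ has $\phi(\bar\ell_k)<\phi(\bar\ell_{k+1})/2$, so these indices contribute at most $\Phi/2$ in total. Hence

$$\Pi\lesssim\sum_i\phi(\ell_i)+\sigma(\tau)^3.\tag{11}$$

Put $\sigma_i=\sigma(\ell_i)$ and $p_i=\theta r(\ell_i)$. Since $\ell_*\le\ell_i\le\theta\tau/\Gamma$, we have $\Gamma\sigma_i\le p_i\le\theta$, so Lemma 13 applies to each pair. Condition (10) gives

$$r(N\ell_i)\le(2N)^{1/3}r(\ell_i)/N\le r(\ell_i)/4.$$

Thus $p_{i+1}\le p_i/4$. In particular, $\sum_i\sigma_i\le\sum_ip_i\le2$. It follows that $|v_t|\le4A\eta$, which is at most $\delta$ for small $\eta$.

*Linear term.* Let $\gamma_i=a^{Kn_i}$, so that $\gamma_i\ge e^{-K}$ and $1-\gamma_i\le K\ell_i/\tau$. For all large $t$, stationarity gives

$$\mathbf E[\lambda_tv_t]=\eta\sum_i\sigma_i\,\mathbf E\big[z_0(\ell_i,p_i)(\gamma_i\lambda_{n_i}-\lambda_0)\big].$$

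Where $z_0>0$ we have $\lambda_0=u_0$. Since $\lambda_{n_i}\ge u_{n_i}$, on that event

$$\gamma_i\lambda_{n_i}-\lambda_0\ge\gamma_i(u_{n_i}-u_0)-(K\ell_i/\tau)u_0.$$

By (5), $\mathbf E[z_0u_0]\lesssim p_i^2$. Moreover, $p_i\ell_i/\tau=\theta\sigma_i$. Lemma 13 now yields

$$\mathbf E[\lambda_tv_t]\ge\eta\big(e^{-K}c_3-O(\theta)\big)\sum_ip_i\sigma_i^2.$$

Fix $\theta$ so that the factor in parentheses is at least $e^{-K}c_3/2$.

*Quadratic term.* Each $b^i_t$ is at most $2A\eta\sigma_i$ and is nonzero with probability $\lesssim p_i$. Since the levels decrease by factors of at least $4$, any two periods $t,t'$ satisfy

$$\mathbf E[b^i_tb^j_{t'}]\lesssim\eta^2\sigma_i\sigma_j\min(p_i,p_j)\le\eta^2\,2^{-|i-j|}\big(p_i\sigma_i^2+p_j\sigma_j^2\big).$$

Summing over $i$ and $j$ gives $\mathbf E[v_t^2]\lesssim\eta^2\sum_ip_i\sigma_i^2$. The constant does not depend on the number of scales.

For a small constant $\eta$, inequality (9) gives $V_1\gtrsim\sum_ip_i\sigma_i^2=\theta\sum_i\phi(\ell_i)$. With (11), this proves the claim. ∎

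*Proof of Theorem 8.* Both rules use only present and past data. By Propositions 12 and 14, the better one has value $\gtrsim\Pi$. Proposition 11 then gives $\Pi\lesssim V^{\rm c}\le V\lesssim\Pi$. ∎

**Remark 15.** In the setting of Proposition 7(i), the theorem remains true under ramp limits that the steady-state schedule meets with a fixed margin. Extra constraints cannot increase $V$. The operating points built in Appendix A lie within $O(\delta)$ of $x^*$, so both rules meet the ramp limits once $\delta$ is reduced.

## VI. Consequences

### A. Transition at $H=1/3$

**Corollary 16.** *In Theorem 8, let $\sigma(\ell)=(\ell/L)^H$ and $\varepsilon=\tau/L$. With constants that may also depend on $H$,*

$$V^{\rm c}\asymp V\asymp\begin{cases}\varepsilon^{3H}, & 1/3<H\le1,\\[2pt] \varepsilon\,\log\big(2\min\{\tau/\Delta,\ \varepsilon^{-1/2}\}\big), & H=1/3,\\[2pt] \min\{\varepsilon^{3H}(\tau/\Delta)^{1-3H},\ \varepsilon^{2H/(1-H)}\}, & 0<H<1/3.\end{cases}$$

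*Proof.* We have $\ell_*=\max\{\Delta,\tau\varepsilon^{H/(1-H)}\}$ for $H<1$, and $\ell_*=\Delta$ for $H=1$. Substitute this into $\Pi=\varepsilon^{3H}\int_{\ell_*/\tau}^2w^{3H-2}\,dw$. ∎

For $H>1/3$, faster dispatch can change only the constant. For $H=1/3$, each halving of $\Delta$ adds the same amount to $\Pi$, until $\Delta$ reaches $\tau\sqrt\varepsilon$.

When $\Delta$ is comparable to $\tau$, as with five-minute dispatch, $V\asymp\sigma(\tau)^3$ for every modulus. Overloads of order $\sigma(\tau)$ thus coexist with a saving of third order. This agrees qualitatively with the results of [3].

The resolution of the data also matters. Suppose weather with $H=1/3$ is smoothed over a time $D\ge\tau$, so that its modulus is $(\ell/D)(D/L)^{1/3}$ for $\ell\le D$. Then $\Pi\asymp\varepsilon(\tau/D)^2$. A study based on such data understates the value by a factor of order at least $(D/\tau)^2$.

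### B. The need for deliberate cooling

A natural way to use a transient rating is to raise a line's limit whenever its temperature permits, and never to lower it. We show that this can earn only the onset term.

**Proposition 17.** *Under the hypotheses of Theorem 8, consider a schedule that solves (3) in each period with the limit of one fixed line raised by some $v_t\ge0$. Its value is $\lesssim\sigma(\tau)^3$, even with perfect foresight.*

*Proof.* First, that line has $y_t+s_t\ge0$. Otherwise $x_t$ would be feasible for (3) at cost at most $f(\xi_t)$, and Assumption 5(a) would force $y_t+s_t=0$.

The other lines have nonpositive excess. So the saving in period $t$ is at most $\lambda_t(y_t+s_t)\le\nu_t(y_t+s_t)$. By Lemma 3(i), the value is at most $\mathbf E[\nu_0s_0]$.

Repeat the proof of Proposition 11 with $\ell_0=\tau$. In block $0$, the product $G_0s_0$ is at most $\omega(\tau)^2$ and vanishes unless $|u_0|\le\omega(\tau)$. By (6), its mean is $\lesssim\sigma(\tau)^3$. By (8), the other blocks contribute the same order. ∎

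For $H\le1/3$, such schedules earn a vanishing share of $V$ as $\varepsilon$ and $\Delta/\tau$ tend to zero. The better of our two rules earns a constant share on the same single line. The screening in [3] keeps only lines that start cool, so it excludes the hot lines on which Algorithm 1 acts.

### C. Price jumps

Piecewise-linear bids can violate Assumption 5(c). For example, a congestion price jumps when a zero-cost wind farm behind the line starts to be curtailed. The saving is then of second order.

**Theorem 18 (Square law).** *Let Assumptions 1 and 6 hold. Suppose that $f$, set to $+\infty$ where (3) is infeasible, is convex on $\mathbb R^d$ and finite near $\Xi$. Convexity holds in DC models with any convex costs. Then $V\lesssim\sigma(\tau)^2$.*

*Suppose also that $f=\max(f_1,f_2)$ near some $\xi^\circ\in B$, where $f_1,f_2$ are $C^1$, agree at $\xi^\circ$, and have different derivatives there in the rating of some line. If $\sigma(\tau)$ and $\Delta/\tau$ are small enough, then $V^{\rm c}\asymp V\asymp\sigma(\tau)^2$.*

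*Proof.* See Appendix C. ∎

### D. Duality gaps

With a duality gap, a saving can persist in constant weather. The mechanism is the classical gain from periodic operation [14], as the following example shows.

Take a path 1–2–3 of lossless lines with unit reactance, and fix the voltage magnitudes at buses 1 and 2 to one. Let the angle $\psi$ across line 12 range over $[0,\arccos0.96]$. Bus 1 generates $\sin\psi$ at unit price. Bus 2 has a load, costless generation, and a fixed reactive injection of $0.04$. Bus 3 holds a synchronous condenser.

Line 12 draws reactive power $1-\cos\psi$ from bus 2, so line 23 carries the current $\cos\psi-0.96$. Give line 23 the steady-state current rating $0.03$, and give line 12 an ample rating. The steady-state cost is then $\sqrt{1-0.99^2}>0.141$.

Alternating between $\psi=\arccos0.96$ and $\psi=0$ costs $0.14$ on average. The excess on line 23 alternates between $-9\cdot10^{-4}$ and $7\cdot10^{-4}$. By Lemma 3(ii), this is safe whenever $a^K\ge7/9$.

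## VII. Conclusions

We determined the order of the saving from transient line ratings on regular networks without a duality gap. It equals the thermal time constant times the cubic flux of the data, summed over time scales, and perfect forecasts improve it by at most a constant factor. The Kolmogorov exponent separates two regimes. In smoother weather, spending natural headroom is enough to reach the optimal order. In turbulent or rougher weather with fast dispatch, congested lines must be cooled on purpose.

The constants depend on the network and have not been optimized, so the law predicts how the saving scales and does not give a percentage for a particular system. Binding ramp limits, post-contingency emergency ratings and strongly intermittent weather are not covered.

## Appendix A: Proof of Proposition 7

*(i)* We use Robinson's theorem [15]: under linear independence and the strong second-order condition, the Karush–Kuhn–Tucker pair extends to a locally unique Lipschitz function of the parameter.

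This local branch is feasible, so $f$ is upper semicontinuous. Compactness and uniqueness then make the global minimizer continuous. Linear independence makes its multipliers continuous as well. So the pair coincides with the local branch. Since $\Xi$ is compact and convex, (c) follows.

For (b), fix $\bar\xi\in\Xi$ and consider the constraints active there. For $\xi$ near $\bar\xi$, their gradients remain independent, and all other constraints keep a uniform slack. If the limit of $e$ is not among them, then $\lambda_e=0$ and $x^*$ remains feasible for small $v$.

Otherwise, the implicit function theorem gives a point $x$ with $\|x-x^*\|\lesssim|v|$ at which $\iota_e$ has moved by $v$ and the rest of these constraints keep their values. Stationarity of the Lagrangian gives $C(x)=f(\xi)-\lambda_ev+O(v^2)$. A finite cover of $\Xi$ makes the constants uniform.

For (a) in the DC case, $C+\lambda^\top\iota$ is strongly convex in the generation vector and is minimized over $\mathrm{AC}(\xi)$ at $x^*$. The map $\iota$ is Lipschitz on bounded sets, which gives (a).

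In the AC case, dualize all constraints that involve the complex voltage vector $\mathbf v$. The Lagrangian is a convex function of generation, minimized at the optimal dispatch, plus a Hermitian form $\mathbf v^{\mathsf H}Z\mathbf v$ with $Z\mathbf v^*=0$. Write $\mathbf v=\zeta\mathbf v^*+\mathbf v_\perp$ with $\mathbf v_\perp$ orthogonal to $\mathbf v^*$. The second eigenvalue of $Z$ is positive and continuous in $\xi$. Hence every $x\in\mathrm{AC}(\xi)$ satisfies

$$C(x)+\lambda^\top(\iota(x)-\iota^{\max})-f(\xi)\ge\mathbf v^{\mathsf H}Z\mathbf v\gtrsim\|\mathbf v_\perp\|^2.$$

On bounded sets, any Hermitian form $F$ satisfies $F(\mathbf v)=|\zeta|^2F(\mathbf v^*)+O(\|\mathbf v_\perp\|)$. Applied to the power balance at the load bus, this gives $|\zeta|^2=1+O(\|\mathbf v_\perp\|)$. Applied to each $\iota_e$, it then gives $\|\iota(x)-\iota(x^*)\|\lesssim\|\mathbf v_\perp\|$. This proves (a).

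*(ii)* Write $X(w)=e^{-|w/L|^{2H}}X(0)+Y(w)$. The Gaussian process $Y$ is independent of $X(0)$, vanishes at $0$, and satisfies $\mathbf E\|Y(w)-Y(w')\|^2\lesssim\sigma(|w-w'|)^2$. The Kolmogorov–Chentsov moment bound, applied after rescaling to $[-1,1]$, gives $\mathbf E\sup_{|w|\le\ell}\|Y(w)\|^4\lesssim\sigma(\ell)^4$. Since $1-e^{-\sigma^2}\le\sigma$,

$$\mathbf E[\Omega(\ell)^4\mid X(0)]\lesssim\sigma(\ell)^4(1+\|X(0)\|)^4.$$

The density of $\xi_0$ is proportional to a Gaussian density times $\prod_i\cosh^2X_i(0)$. It remains bounded after multiplication by $(1+\|X(0)\|)^4$. This proves Assumption 6(a).

On $B$, the density of $\xi_0$ is bounded below and $X(0)$ is bounded. Given $X(0)$, the increment $X(\ell)-X(0)$ is Gaussian, with mean $O(\sigma(\ell)^2)$ and covariance comparable to $\sigma(\ell)^2\Sigma$. So the conditional density of $\xi_n$ is $\gtrsim\sigma(\ell)^{-d}$ within distance $\sigma(\ell)$ of $\xi_0$. This proves Assumption 6(b). ∎

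## Appendix B: Proof of Lemma 9

We first show that $u_e$ decreases at a uniform rate as the rating of $e$ increases. Let $\xi$ and $\xi'=\xi+w\mathbf 1_e$ lie in $\Xi$, with $w>0$. Use primes for the solution at $\xi'$. Apply Assumption 5(a) at each point to the other point's solution, and add:

$$(\lambda-\lambda')^\top(\iota'-\iota)\ge2\mu\|\iota'-\iota\|^2.$$

A line $j\ne e$ contributes $(\lambda_j-\lambda_j')(s_j-s_j')\le0$ to the left side. With $D=\iota_e'-\iota_e=w+s_e-s_e'$, we obtain

$$(\lambda_e-\lambda_e')D\ge2\mu D^2.$$

If $u_e'\ge u_e$, then $\lambda_e'\ge\lambda_e$ and $D\ge w>0$, which contradicts this inequality. So $u_e'<u_e$. It follows that $\lambda_e'\le\lambda_e$, $s_e'\ge s_e$ and $D\le(\lambda_e-\lambda_e')/(2\mu)$. Since $w=D+s_e'-s_e$,

$$u_e(\xi)-u_e(\xi+w\mathbf 1_e)\ge\mu_0w,\qquad\mu_0=\min(1,2\mu).\tag{12}$$

By (12) and Fubini's theorem, the set $\{|u_e|\le p\}$ has volume $\lesssim p$. By Assumption 5(c), $\omega(\ell)\lesssim\Omega(\ell)$. Assumption 6(a) now gives (5).

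For (6), write $\sigma=\sigma(\ell)$, $\omega=\omega(\ell)$ and $p=\beta\sigma$. The event $|u_0|\le p$ contributes $O(p\sigma^2)$. If $2^ip<|u_0|\le2^{i+1}p$ and $|u_0|\le\beta\omega$, then $\omega>2^i\sigma$, so $\omega^2\le4^{-i}\omega^4/\sigma^2$. By (5), this event contributes $O(2^{-i}p\sigma^2)$. Summing over $i\ge0$ gives (6).

For (7), let $e=e^\circ$. By continuity, $u$ vanishes at some $\xi^\circ\in B$. Choose a closed box in $B$ centered at $\xi^\circ$, with half-length $\rho$ in the direction $\mathbf 1_e$. Make it so thin that $|u|\le\mu_0\rho/2$ on its middle cross-section. By (12), $u$ takes every value in $[-\mu_0\rho/2,\mu_0\rho/2]$ on each segment that crosses the box in the direction $\mathbf 1_e$. For $J$ in this range, the Lipschitz property shows that the set $S$ of points in the box with $u\in J$ has volume $\gtrsim|J|$.

Let $S'$ be a small fixed ball around $-\mathbf 1_e/2$. If $\sigma_0$ is small, then (12) and the Lipschitz property show that an increment in $\sigma S'$ from a point of $S$ raises $u$ by at least $\mu_0\sigma/4$. Assumption 6(b) gives (7) for a small enough $c_2$. ∎

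## Appendix C: Proof of Theorem 18

### A. Upper bound

Choose a measurable subgradient of $f$ on $\Xi$. It is bounded. Let $g_t$ be its value at $\xi_t$, and let $-\lambda_t\le0$ be the rating coordinates of $g_t$. Regard the excess vector $y_t$ as an element of $\mathbb R^d$. For every $j\ge0$,

$$C(x_t)\ge f(\xi_t+y_t)\ge f(\xi_{t+j})+g_{t+j}^\top(\xi_t+y_t-\xi_{t+j}).$$

So the saving in period $t$ is at most $\lambda_{t+j}^\top y_t+\beta_{t,j}$, where

$$\beta_{t,j}=f(\xi_t)-f(\xi_{t+j})+g_{t+j}^\top(\xi_{t+j}-\xi_t).$$

Average over $j$ with weights $(1-a)a^j$. The sequence $\nu_t=(1-a)\sum_ja^j\lambda_{t+j}$ satisfies the hypothesis of Lemma 3(i). Hence

$$V\le(1-a)\sum_{j\ge1}a^j\,\mathbf E\beta_{0,j}.\tag{13}$$

Let $F$ be the supremum of the chosen tangent planes. It is convex and Lipschitz on $\mathbb R^d$, and it equals $f$ on $\Xi$. With $\mathbf 1_i$ the coordinate vectors, put

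$$\mathcal D_\rho(\xi)=\sum_{i=1}^d\big(F(\xi+\rho\mathbf 1_i)+F(\xi-\rho\mathbf 1_i)-2F(\xi)\big)\ge0.$$

Along any line in direction $i$, the $i$th term integrates to at most $2\rho^2\operatorname{Lip}(F)$. So $\int_\Xi\mathcal D_\rho\lesssim\rho^2$.

The function $\Psi(w)=F(\xi_0+w)-F(\xi_0)-g_0^\top w$ is convex and nonnegative. Take $w=\xi_j-\xi_0$. The inequality $g_j^\top w\le F(\xi_0+2w)-F(\xi_0+w)$ gives

$$\beta_{0,j}\le\Psi(2w)-2\Psi(w)\le\Psi(2w).$$

If $2\|w\|_1\le\rho$, then $2w$ is a convex combination of the points $\pm\rho\mathbf 1_i$, so $\beta_{0,j}\le\mathcal D_\rho(\xi_0)$.

Let $\sigma=\sigma(j\Delta)$, and split according to the least $k\ge0$ with $\Omega(j\Delta)\le2^k\sigma$. Using $\rho=2^{k+1}\sqrt d\,\sigma$, Assumption 6(a) gives

$$\mathbf E\beta_{0,j}\lesssim\sum_{k\ge0}16^{-k}(2^k\sigma)^2\lesssim\sigma(j\Delta)^2\le(1+j\Delta/\tau)^2\sigma(\tau)^2.$$

Substituting this into (13) gives $V\lesssim\sigma(\tau)^2$.

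### B. Lower bound

Let $e$ be the line in the statement. Label $f_1,f_2$ so that their rating derivatives at $\xi^\circ$ are $-\lambda^-$ and $-\lambda^+$, with $0\le\lambda^-<\lambda^+$. Put $\tilde u=f_2-f_1$, which increases as the rating decreases.

For small constants $\theta,\epsilon,\eta$ to be chosen, assume $\Delta\le\theta\tau$ and put

$$n=\lfloor\theta\tau/\Delta\rfloor,\qquad\sigma=\sigma(n\Delta),\qquad\gamma=a^{Kn}\ge e^{-K\theta},\qquad\alpha=(\lambda^+-\lambda^-)\sigma/24.$$

Take balls $B_1\subset B_2\subset B_3\subset B$ centered at $\xi^\circ$, with radii in the ratio $1:2:3$. Choose them so that on $B_3$ we have $f=\max(f_1,f_2)$ and both gradients vary by at most $\epsilon$. Let

$$S=\{\xi\in B_1:-2\alpha\le\tilde u(\xi)\le-\alpha\}.$$

For small $\sigma$, the argument of Appendix B gives $|S|\gtrsim\sigma$. Assumption 6 gives $\mathbf P(\xi_0\in S)\asymp|S|$.

There is a ball $S'$ around $-\mathbf 1_e/2$, the same for all small $\epsilon$, such that an increment in $\sigma S'$ from $S$ raises $\tilde u$ by at least $3\alpha$. Condition on $\xi_0\in S$. By Assumption 6, the event $\{\xi_n\in B_2,\ \tilde u(\xi_n)\ge\alpha\}$ has probability at least $c_4=|S'|/c_1^2$. The event $\xi_n\notin B_2$ has probability $O_\epsilon(\sigma^4)$.

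For $t\ge1$, let $b_t=\eta\sigma$ if $\xi_t\in S$. Let $b_t=0$ in all other cases. The command $v_t=\gamma b_{t-n}-b_t$ is safe by Lemma 3(ii). Choose $\eta$ so that moving the rating by $\eta\sigma$ changes $\tilde u$ by less than $\alpha$.

Apply the two parts of the command in turn. Lowering the limit by $b_t$ costs at most $(\lambda^-+\epsilon)b_t$. Raising it by $\gamma b_{t-n}$ never increases the cost. It saves at least $\lambda^--\epsilon$ per unit when $\xi_t\in B_2$, and at least $\lambda^+-\epsilon$ per unit when also $\tilde u(\xi_t)\ge\alpha$. The value is therefore at least

$$\eta\sigma\,\mathbf P(\xi_0\in S)\Big[\gamma\big(\lambda^-+c_4(\lambda^+-\lambda^-)\big)-\lambda^--2\epsilon-O_\epsilon(\sigma^4)\Big].$$

Fix $\theta$ and $\epsilon$ small. For small $\sigma(\tau)$, the bracket is bounded below by a positive constant. Since $\sigma\ge\theta\sigma(\tau)/2$, the value is $\gtrsim\sigma(\tau)^2$. ∎
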